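# A Nearly Tight Trade-off Between Memory and Solver Calls in Multi-Device Energy Storage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Look-ahead control of one storage device over $T$ periods needs only $O(T\log(1/\epsilon))$ calls to a single-period solver and a constant number of stored values. This paper shows that no such algorithm exists for two devices, and determines what is possible instead. Costs are convex and Lipschitz and are accessed only through the solver. We count solver calls and the words of $L\approx\log(T/\epsilon)$ bits kept between calls, but not arithmetic. For any fixed number of devices and any fixed $d$, $O(T^{1/d})$ words and $O(TL^d)$ calls give an $\epsilon$-optimal schedule. Conversely, for fixed $d\ge2$ and $\epsilon$ below a suitable inverse power of $T$, any algorithm with $o(T^{1/(d-1)})$ words needs $\Omega(TL^d/\log^d(TL))$ calls to find even the first action. The lower bound allows randomization. It holds for two lossless batteries on a three-bus network with a convex line cost, and for four batteries with individual costs at one bus.

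## I. Introduction

Batteries in a power system are usually dispatched by look-ahead control. An optimization over $T$ periods is solved, its first action is applied, and the window moves on. Longer windows give better decisions, so the growth of time and memory with $T$ limits what a controller can do.

For one device, dual methods nearly remove this limit. Cruise et al. [2] found the optimal schedule by searching over the value of stored energy. Xu, Korpås, Botterud and O'Sullivan [1] showed that one forward simulation tells whether a guess of this value is too high or too low. Bisection then takes linear time and constant memory. They named multiple devices under network constraints as the next problem. Anjos et al. [3] nested two such searches for two units sharing one cost curve, and gave numerical evidence of optimality. General methods handle any fixed number of devices in nearly linear time [4] or with a nearly linear number of calls [5], but they store data for every period. To our knowledge, it has been open whether both advantages of [1] can be kept.

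Memory–query trade-offs in convex optimization were proposed for study in [6]. The lower bounds of [7], [8] concern unstructured functions in high dimension. Here each call concerns only two variables, and the difficulty comes from the horizon. For convex Lipschitz costs accessed through a single-period solver, the contributions are:

1. A lower bound for two devices. At high accuracy, each time the memory falls well below one of the thresholds $T,T^{1/2},T^{1/3},\dots$, the number of calls gains almost a full factor of $\log(1/\epsilon)$.
2. A deterministic algorithm that nearly attains this bound at every threshold, for any fixed number of devices.
3. The consequence that a number of calls polynomial in $T$ and $\log(1/\epsilon)$ requires $T^{\Omega(1)}$ words. With polylogarithmic memory, $T\,\mathrm{polylog}\,T$ calls are insufficient already at $\epsilon=T^{-6}$.

Several ideas are borrowed. The algorithm uses the inner and outer approximations of [5] with a potential of Tanabe–Todd–Ye type [15]. Its recursion resembles recursive cutting planes [9] and checkpointing [10]. The lower bound nests convex curves, as streaming lower bounds do [11], and its counting of lucky guesses follows pebbling arguments from cryptography [12].

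Section II gives the model, Section III the results, and Section IV their consequences in several regimes. Section V concludes.

## II. Formulation and Preliminaries

### A. Problem Formulation

For $k$ devices and $T\ge2$ periods, consider

$$\min\ \sum_{t=1}^T O_t(p_t)\quad\text{s.t.}\quad e_t=e_{t-1}-p_t,\quad e_t\in[0,1]^k, \tag{1}$$

where

1. $e_t$ is the vector of states of charge (SoC), as fractions of capacity, and $e_0$ is given.
2. $p_t=(p_t^1,\dots,p_t^k)$ is the energy withdrawn in period $t$.
3. $O_t:[-1,1]^k\to[-1,1]$ is convex and 1-Lipschitz in the $\ell_1$ norm.

The bounds on $O_t$ only fix the unit of cost. It may be the value of any convex single-period dispatch with efficiencies and network constraints, provided that infeasible withdrawals are allowed at a linear penalty. Simultaneous charging and discharging is not excluded.

A feasible schedule is *$\epsilon$-optimal* if its cost is within $\epsilon\in(0,1)$ of the minimum. A first action is $\epsilon$-optimal if it begins such a schedule.

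The lower bound uses either of two classes, built from scalar convex curves:

$$O_t(p)=A_t(p^1+p^2)+B_t(p^1-p^2), \tag{2a}$$

$$O_t(p)=A_t(p^1+\dots+p^4)+\textstyle\sum_{i=1}^4B_{i,t}(p^i). \tag{2b}$$

Class (2a) describes batteries at two corners of a triangle of identical lines, with supply at the third. Under DC power flow the line between the batteries carries $(p^1-p^2)/3$, and $B_t$ prices this flow. Class (2b) describes four batteries at one bus, each with its own operating cost.

### B. Solver Calls and Memory

In a *call*, the algorithm submits a period $t$ and a closed proper convex function $q$ on $[-1,1]^k$. It receives a minimizer $p$ of $O_t+q$, the value $O_t(p)$, and the subgradients of $O_t$ at $p$ that lie in $[-1,1]^k$. It must work however the solver breaks ties.

Linear $q$ gives the Lagrangian policy of [1]. Quadratic $q$ gives a proximal step, and piecewise linear $q$ gives a step of dual dynamic programming. The indicator of a point gives an evaluation.

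Throughout, $\log$ has base two. A *word* has $L=\lceil\log(kT/\epsilon)\rceil$ bits. An algorithm *uses $s$ words* if it keeps at most $sL$ bits from one call to the next. As in [6], computation between calls is unrestricted. The algorithm may also use random bits, the number of calls made so far, and $T,\epsilon,e_0$ free of charge. Output is write-only.

### C. Two Geometric Facts

**(G)** [13] Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.

**(H)** [14] Let $n\ge4$, and let finitely many halfspaces in $\mathbb R^n$ intersect in a set of finite positive volume. Then at most $2n$ of them intersect in a set whose volume is at most $n^{4n}$ times as large.

## III. Main Results

We first show how to coordinate consecutive blocks of periods while storing little about each. We then state the lower bound, and apply the coordination step recursively to nearly match it.

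### A. Coordinating Consecutive Blocks

For a block of consecutive periods, let $V(u)$ be its least cost given its initial and final SoC, $u\in U=[0,1]^{2k}$. Then $V$ is convex and 1-Lipschitz, and $|V|\le T$.

An *$\eta$-cut* of $V$ at $u$ is an affine function $\ell\le V$ on $U$ with slopes in $[-1,1]$ and $\ell(u)\ge V(u)-\eta$. Its slopes are approximate Lagrange multipliers for the SoC at the two ends.

**Proposition 1.** *Divide a block into $b\ge2$ sub-blocks. Let $u\in U$, $0<\eta<1$ and $\Lambda=2bkT/\eta$. With $O(bk\log\Lambda)$ requests for $\eta$-cuts of the sub-blocks, one can find a $4b\eta$-cut of $V$ at $u$, and junction states whose cost is at most $V(u)+4b\eta$. The procedure stores $O(bk^2\log 2k)$ numbers of $O(\log\Lambda)$ bits.*

*Proof.* Let $\delta=1/\lceil8k/\eta\rceil$, $n=2k+2$ and $M=bn$. We may assume $u\in[\delta,1-\delta]^{2k}$, since moving $u$ there adds at most $\eta$ to both errors. Round the coefficients of each received cut to multiples of $\delta$, lowering it so that it is a $2\eta$-cut.

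*Models.* For sub-block $i$, with value function $V_i$, store some cuts and some points of the $\delta$-grid in $U\times[-2T,2T]$. Initially there are none. Each stored point $(v,r)$ will satisfy $r\ge V_i(v)-3\eta$. Let $P_i$ be the part of $U\times[-2T,2T]$ above the cuts. Let $I_i$ be the convex hull of $U\times[T,2T]$ and the stored points.

Let $\mathcal A$ be the affine space of vectors $x=(x_1,\dots,x_b)$ with

$$x_i=(1,a_{i-1},a_i,r_i)\in\mathbb R^n,\qquad (a_0,a_b)=u.$$

Let $\mathcal L$ be its direction space, and define $c$ by $\langle c,x\rangle=\sum_i r_i$. Let $\underline V$ be the minimum of $\langle c,x\rangle$ on $\mathcal A$ subject to $x_i\in\{1\}\times P_i$ for all $i$. Define $\overline V$ in the same way with $I_i$.

Stop when $\overline V-\underline V\le\eta$. The junction states attaining $\overline V$ then cost at most $\underline V+(3b+1)\eta$. As a function of $u$, $\underline V$ is convex, 1-Lipschitz and at most $V$. Its supporting plane is therefore the required cut.

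*Potential.* Let $\mathcal K_i$ be the cone generated by $\{1\}\times P_i$. Let $\mathcal N_i$ be the dual of the cone generated by $\{1\}\times I_i$. For either cone $\mathcal K$, put

$$\psi_{\mathcal K}(y)=\ln\int_{\mathcal K}e^{-\langle y,z\rangle}dz=\ln\Big(n!\,\mathrm{vol}\{z\in\mathcal K:\langle y,z\rangle\le1\}\Big).$$

This is finite exactly on the interior of the dual cone, and tends to infinity at its boundary. For $x\in\mathcal A$ and $y\in c+\mathcal L^\perp$, write $\Gamma=\langle x,y\rangle$. Where all the $\psi$ terms are finite, define

$$\Phi(x,y)=3M\ln\Gamma+\sum_i\psi_{\mathcal K_i}(y_i)+\sum_i\psi_{\mathcal N_i}(x_i).$$

Since $\langle x,y-c\rangle$ is constant on $\mathcal A$, we have $\Gamma\ge\overline V-\underline V>\eta$ until the procedure stops.

Let $x^0$ have all interior junctions half full and $r_i=3T/2$, and let $y_i^0=(3T,0,0,1)$. At all times, a ball of radius $\Lambda^{-O(1)}$ about $x_i^0$ lies in $\mathcal K_i$ and in the dual of $\mathcal N_i$. A similar ball about $y_i^0$ lies in $\mathcal N_i$ and in the dual of $\mathcal K_i$. Thus $\Phi(x^0,y^0)=O(M\ln\Lambda)$.

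On the domain of $\Phi$ we have $\|x_i\|\le\Lambda^{O(1)}$ and

$$\|y_i\|\le\Lambda^{O(1)}\langle x^0,y\rangle\le\Lambda^{O(1)}(\Gamma+4bT)\le\Lambda^{O(1)}\Gamma .$$

Scaling the two balls into the truncated cones gives

$$\Phi\ge2M\ln\Gamma-O(M\ln\Lambda)\ge-O(M\ln\Lambda). \tag{3}$$

These bounds also show that $\Phi$ has compact sublevel sets, so it attains its minimum.

*One request.* Take a minimizer $(x,y)$. Let $z_i$ be the mean of the density proportional to $e^{-\langle y_i,\cdot\rangle}$ on $\mathcal K_i$. Let $w_i$ be the mean of the density proportional to $e^{-\langle x_i,\cdot\rangle}$ on $\mathcal N_i$. Homogeneity gives $\langle y_i,z_i\rangle=\langle x_i,w_i\rangle=n$. Stationarity gives

$$\frac{3M}{\Gamma}x-z\in\mathcal L,\qquad \frac{3M}{\Gamma}y-w\in\mathcal L^\perp .$$

These vectors are orthogonal, so $\langle z,w\rangle=-3M^2/\Gamma<0$. Choose $i$ with $\langle z_i,w_i\rangle<0$. Write $z_i$ as a positive multiple of $(1,v,r)$, and request a cut $\ell$ of $V_i$ at $v$.

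- If $\ell(v)>r$, store $\ell$. This removes from $\mathcal K_i$ a halfspace containing $z_i$.
- Otherwise $r\ge V_i(v)-2\eta$. Some corner $(v',r')$ of the grid cell containing $(v,r)$ has $\langle(1,v',r'),w_i\rangle<0$, and it satisfies $r'\ge V_i(v')-3\eta$. Store it. This removes from $\mathcal N_i$ a halfspace containing $w_i$.

In either case, (G) shows that $\Phi(x,y)$ falls by at least $-\ln(1-1/e)>0.45$.

*Pruning.* After every $\lceil40n\ln n\rceil$ additions for sub-block $i$, apply (H) to its two truncated cones at the current $(x,y)$. Discard the stored cuts and points that are not selected. At most $4n$ remain. The value $\Phi(x,y)$ rises by at most $8n\ln n$, which is at most $0.2$ per request.

The minimum of $\Phi$ thus falls by at least $0.25$ per request on average. By (3), there are $O(M\ln\Lambda)$ requests. Each sub-block holds $O(n\log n)$ items of $O(n)$ numbers. ∎

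### B. Main Theorem on the Cost of Small Memory

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $s\ge1$ and $d\ge2$ be integers, and suppose that*

$$\epsilon\le T^{-6},\qquad (Csd)^{d-1}\le T,\qquad L\ge Cd^2\log(sL).$$

*Suppose an algorithm uses $s$ words, makes at most $Q$ calls, and returns an $\epsilon$-optimal first action with probability at least $2/3$ on every instance of class (2a). Then*

$$Q\ \ge\ T\left(\frac{L}{Cd^2\log(sL)}\right)^{d}. \tag{4}$$

*The same holds for class (2b).*

The proof is in the Appendix. Its idea is that two devices can impose the cost $\frac12(x'-x)^2+\frac12(x'+x)^2$ on consecutive states $x,x'$. The cross terms cancel, so adjacent blocks are independent at a coarse scale. A small kink hidden at the coarse optimum joins them at a finer scale.

The leading digits of a short block's solution then act as a password to the data that govern a longer block. An algorithm that cannot store all the passwords must recompute them for each further group of digits. This happens at each of $d$ time scales.

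### C. Solution Algorithm

Fix an integer $d$ with $1\le d\le\log T$.

1. Set $b=\lfloor T^{1/d}\rfloor+1$. Append zero-cost periods to reach length $b^d>T$, and fix the last SoC at zero.
2. Arrange the periods as the leaves of a $b$-ary tree. Set $\eta_h=\frac\epsilon2(4b)^{h-d}$.
3. To obtain an $\eta_h$-cut of a block of height $h$:
   - if $h=0$, make one evaluation call;
   - otherwise, run Proposition 1 with $\eta=\eta_{h-1}$, obtaining the children's cuts recursively.
4. Run Step 3 at the root and fix its junction states. Treat its children in the same way, depth first and from left to right. Output the action whenever a leaf is reached.

**Theorem 3.** *For every instance of (1), this deterministic algorithm outputs an $\epsilon$-optimal schedule in time order. It uses $O(dT^{1/d}k^2\log2k)$ words and at most $T(CkL)^d$ calls, for an absolute constant $C$.*

*Proof.* Since $(4b)^d\le8^dT\le T^4$, every use of Proposition 1 has $\log\Lambda=O(L)$.

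1. *Accuracy.* The errors in Step 4 total at most $\sum_{h=1}^db^{d-h}\eta_h\le\epsilon$.
2. *Memory.* Only the blocks on one root-to-leaf path are active. Their boundary states are functions of the data stored by their ancestors.
3. *Calls.* One run at height $h$ takes at most $(C'bkL)^h$ calls, for a constant $C'\ge2$. The total is at most $\sum_hb^{d-h}(C'bkL)^h\le2T(2C'kL)^d$. ∎

### D. Tabulated Cost Curves

Dispatch costs are often stored as long tables of segments, as in the experiments of [1]. The lower bound covers this case.

**Corollary 4.** *Let the curves in (2a) be piecewise linear, given as read-only tables of slopes on a uniform grid with $\lceil CT/\epsilon\rceil$ segments. Under the conditions of Theorem 2, (4) bounds the number of table lookups needed by an $s$-word algorithm that finds an $\epsilon/2$-optimal first action.*

*Proof.* Given any instance of (2a), tabulate the right derivative of each curve at the midpoint of each segment. Up to a constant, this changes the objective by at most $\epsilon/4$. Each entry is obtained from one evaluation call, so Theorem 2 applies. ∎

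## IV. Representative Regimes

The following statements concern two devices and large $T$.

1. *Each memory threshold costs one factor of $L$.* Fix $d\ge2$, and let $\epsilon$ be below a suitable inverse power of $T$. If $CdT^{1/d}\le s\le T^{1/(d-1)}/(Cd)$, the least number of calls is $O(TL^d)$ and $\Omega(TL^d/\log^d(sL))$.

2. *The one-device call count needs linear memory.* Let $L=\lceil\log^3T\rceil$. Theorem 2 with $d=2$ shows that $O(TL)$ calls require $\Omega(T)$ words. Theorem 3 with $d=1$ shows that $O(T)$ words suffice.

3. *Polylogarithmic memory.* Let $\epsilon=T^{-6}$ and $s\le\log^aT$ for a fixed $a$. Taking $d$ to be a small multiple of $\sqrt{L/\log L}$ gives
$$Q\ge T\exp\big(\Omega(\sqrt{\log T/\log\log T})\big).$$
For any fixed $\delta\in(0,1)$, Theorem 3 achieves $T^{1+\delta}$ calls with $(\log T)^{O(1/\delta)}$ words.

4. *Polynomially many calls.* Suppose $Q\le(TL)^a$ at all accuracies, for a fixed integer $a\ge1$. Taking $L=T$ and $d=2a$ shows that $s=\Omega(T^{1/(2a-1)})$ at that accuracy.

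## V. Conclusion

For general convex costs accessed through a single-period solver, the combination of linear time and constant memory in [1] does not extend beyond one device. For any fixed number of devices from two upward, Theorems 2 and 3 give nearly matching bounds at high accuracy.

Three questions remain. The bounds differ by a factor $O(d^2\log(sL))^d$. We have not bounded the arithmetic in Proposition 1. Finally, the lower bound does not cover costs given by short explicit formulas, or devices that share a single cost curve as in [3].

## References

[1] B. Xu, M. Korpås, A. Botterud, and F. O'Sullivan, "A Lagrangian policy for optimal energy storage control," arXiv:1901.09507, 2019.

[2] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Control of energy storage with market impact: Lagrangian approach and horizons," *Operations Research*, vol. 67, 2019.

[3] M. F. Anjos, J. R. Cruise, and A. Solà Vilalta, "Control of two energy storage units with market impact: Lagrangian approach and horizons," arXiv:2003.05715, 2020.

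[4] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," *STOC*, 2021.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," *NeurIPS*, 2022.

[6] B. Woodworth and N. Srebro, "Open problem: The oracle complexity of convex optimization with limited memory," *COLT*, 2019.

[7] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," *COLT*, 2022.

[8] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," *FOCS*, 2024.

[9] M. Blanchard, J. Zhang, and P. Jaillet, "Memory-constrained algorithms for convex optimization via recursive cutting-planes," *NeurIPS*, 2023.

[10] A. Griewank, "Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation," *Optimization Methods and Software*, vol. 1, 1992.

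[11] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," *PODS*, 2019.

[12] C. Dwork, M. Naor, and H. Wee, "Pebbling and proofs of work," *CRYPTO*, 2005.

[13] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[14] M. Naszódi, "Proof of a conjecture of Bárány, Katchalski and Pach," *Discrete & Computational Geometry*, vol. 55, 2016.

[15] M. J. Todd and Y. Ye, "A centered projective algorithm for linear programming," *Mathematics of Operations Research*, vol. 15, 1990.

## Appendix: Proof of Theorem 2

Set

$$b=4000sd,\qquad T_0=4b^{d-1},\qquad N=\lfloor T/(4T_0)\rfloor,\qquad w=\lceil\log(T_0L^d)\rceil,$$

$$R=\lfloor L/(100dw)\rfloor,\qquad J=dR,\qquad \rho=2^{-4w},\qquad K=8T_0,\qquad \gamma=1/(4K).$$

For $C$ large, the hypotheses give $N,R\ge1$, $6\le w=O(d\log(sL))$ and $TL^d\le2^{2L}$. We may assume $Q\le TL^d$. It suffices to prove

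$$Q\ge\tfrac{T}{32}(R/4)^d. \tag{5}$$

### 1) A random scalar problem

Take $N$ trees of height $d$. Each node of height one has two leaves, and each higher node has $b$ children. Place a common root above the trees, and number the leaves from left to right.

Leaf $i$ owns variables $x_{2i-1}$ and $x_{2i}$, so each tree owns $T_0$ variables. For $2\le t\le NT_0$, *step* $t$ connects $x_{t-1}$ and $x_t$. Odd steps connect different leaves and are called *links*.

There are *levels* $j=1,\dots,J+1$. The *blocks* of level $j$ are the nodes of height $\lceil j/R\rceil$. Let $j_t$ be the first level at which $x_{t-1}$ and $x_t$ belong to the same block.

Draw independent *shares* $r_{i,j}$ uniformly from $[0,1]$. The *label* of block $u$ at level $j$ is

$$\frac{\sum_{i\in u}r_{i,j}}{2|u|+\nu_u}\in[0,\tfrac12], \tag{6}$$

where $|u|$ counts its leaves and $\nu_u\le2$ counts the links leaving it. Let $z_{t,j}$ be the level-$j$ label of the block containing $x_t$.

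Each step has two curves $g_t^\pm$. Each curve is built from *pieces* $h_1,h_2,\dots$, one for each level up to its last:

- For $t=2i$, the pieces of $g_t^+$ are $\frac12(\sigma-r_{i,j})^2$ for $j\le J$, followed by $\frac1{2T}(\sigma-r_{i,J+1})^2$.
- For a link, both curves have the piece $\frac12\sigma^2$ at each level $j<j_t$. The curve $g_t^+$ ends with the piece $0$ at level $j_t$.
- For every step, $g_t^-$ ends with the piece $K|\sigma|$ at level $j_t$.

For the curve $g_t^\pm$, put $a_j=z_{t,j}\pm z_{t-1,j}$. At its last level set $G_j=h_j$. At earlier levels set

$$G_j(\sigma)=\max\Big\{h_j(\sigma),\ \ h_j(a_j)+h_j'(a_j)(\sigma-a_j)+8\rho^2+\gamma\rho^2G_{j+1}\Big(\frac{\sigma-a_j}{\rho}\Big)\Big\}. \tag{7}$$

The curve is the convex function $G_1$.

If $0\le G_{j+1}(\sigma)\le K(1+\sigma^2)$, then the second entry in (7) minus the first lies between

$$8\rho^2-\tfrac12(\sigma-a_j)^2\qquad\text{and}\qquad 8.25\rho^2-\tfrac14(\sigma-a_j)^2 .$$

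The same bounds on $G_j$ follow by induction, together with two properties:

- **(P1)** The second entry attains the maximum if $|\sigma-a_j|\le4\rho$.
- **(P2)** $G_j(\sigma)=h_j(\sigma)$ if $|\sigma-a_j|\ge6\rho$.

By (P2) and convexity, every curve has slopes of size at most $K$ on $[-10,10]$. Define

$$F(x)=\sum_t\big[g_t^+(x_t+x_{t-1})+g_t^-(x_t-x_{t-1})\big],\qquad x_t^*=\sum_{j=1}^{J+1}\rho^{j-1}z_{t,j}\in[0,1].$$

### 2) The minimizer

We claim that, for every real vector $\delta$,

$$F(x^*+\delta)-F(x^*)\ge|\delta_2-\delta_1|+\frac{\gamma^J}{2T}(\delta_1+\delta_2)^2. \tag{8}$$

For an argument $\sigma$ of a curve, define $\sigma_1=\sigma$ and $\sigma_{j+1}=(\sigma_j-a_j)/\rho$. At $x^*$ we have $\sigma_j=\sum_{l\ge j}\rho^{l-j}a_l$, so $|\sigma_j-a_j|\le2\rho$. Always choosing the second entry of (7) therefore gives a lower bound on $F$ that is exact at $x^*$, by (P1). At $x^*$ each piece $K|\cdot|$ has argument zero, and $\sigma_{J+1}=a_{J+1}$.

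Hence the left side of (8) is at least

$$\sum_j(\gamma\rho)^{j-1}\langle D_j,\delta\rangle+K\sum_t(\gamma\rho)^{j_t-1}|\delta_t-\delta_{t-1}|+\frac{\gamma^J}{2T}(\delta_1+\delta_2)^2 .$$

Here $D_j$ is the gradient at $x=z_{\cdot,j}$ of the sum of all quadratic level-$j$ pieces $h_j(x_t\pm x_{t-1})$.

By (6), the entries of $D_j$ sum to zero on each level-$j$ block. They have size at most $2$ for $j\le J$, and at most $1/T$ for $j=J+1$. Summation by parts gives

$$|\langle D_j,\delta\rangle|\le2T_0\sum_{t:\,j_t\le j}|\delta_t-\delta_{t-1}|.$$

Summing over $j$ uses at most half of the term containing $K$. Since $j_2=1$, this proves (8).

### 3) Realization by batteries

Start with all devices empty. A charge that is linear in the SoC is then linear in the actions, so it can be absorbed into the curves of either class.

*Class (2a).* Step $t$ is period $t$. Let $x_t$ be the SoC of device 1 for odd $t$ and of device 2 for even $t$. Let $y_t\ge0$ be the other SoC. Apply $g_t^-$ and $g_t^+$, respectively, to

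$$-(p_t^1+p_t^2)=x_t-x_{t-1}+y_t-y_{t-1},$$

$$(-1)^t(p_t^1-p_t^2)=x_t+x_{t-1}-y_t-y_{t-1}.$$

Add the charge $4K\sum_{t\le NT_0}y_t$. Each $y_t$ occurs in at most four arguments. The cost is thus at least $F(x)$, with equality when $y=0$.

*Class (2b).* Form two pairs of devices, each with a $+$ and a $-$ member. The pairs alternate as holder, and period 1 counts as step 1. Let $x_t$ be twice the SoC difference of the holding pair after step $t$.

Each later step takes four periods, one for each sender $\alpha$ in the old pair and receiver $\beta$ in the new pair. Let $f_{\alpha\beta}$ be the receiver's intake. The four costs are

$$\tfrac12g_t^+(8f_{++}-2),\quad \tfrac12g_t^+(2-8f_{--}),\quad \tfrac12g_t^-(8f_{-+}-2),\quad \tfrac12g_t^-(2-8f_{+-}).$$

Also charge a large constant multiple of $K$ for $|\sum_ip^i|$, for $|p^i|$ of the two idle devices, and for the energy in the non-holding pair after each step. When these quantities vanish,

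$$4(f_{++}-f_{--})=x_t+x_{t-1},\qquad 4(f_{-+}-f_{+-})=x_t-x_{t-1}.$$

In general, the errors in these identities are at most a constant times the charged quantities of steps $t-1$ and $t$. By Jensen's inequality the cost is at least $F(x)$. Equality holds at $x^*$, with states $\frac12\pm x_t^*/4$ and transfers $f_{\alpha\beta}=\frac14+(\alpha x_{t-1}^*+\beta x_t^*)/8$.

In both classes the optimum is $F(x^*)$, and the first action determines $x_1$. Give unused periods zero cost. Divide all costs by a constant multiple of $T^2$ to meet the normalization in (1).

Put $\kappa=\rho^J/(12T)$. We have

$$\gamma^J\rho^{2J}\ge2^{-10wJ}\ge2^{-L/10},\qquad \log(1/\epsilon)-5\log T\ge L/7-O(1),$$

the second because $\epsilon\le T^{-6}$. For $C$ large, an $\epsilon$-optimal schedule therefore has $F(x)-F(x^*)\le\gamma^J\kappa^2/(2T)$. By (8),

$$|x_1-x_1^*|\le\kappa. \tag{9}$$

### 4) The solver

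To *truncate* a curve at level $j$, replace $G_j$ by $h_j$. A curve with at most $j$ levels is left unchanged. The truncated curve depends only on $h_1,\dots,h_j$ and $a_1,\dots,a_{j-1}$.

On a call to a period of step $t$, the solver tries $j=1,2,\dots$ as follows.

1. It finds a minimizer, by a fixed rule, with the period's curves truncated at level $j$. If the period contains $g_{2i}^+$, the call *reads* the share $r_{i,j}$.
2. It *tests* whether $|\sigma_j-a_j|\le6\rho$ at this minimizer, for some curve of the period that has more than $j$ levels.
3. If so, the call *hits* the labels $z_{t-1,j}$ and $z_{t,j}$, and the solver moves to level $j+1$. Otherwise it answers from the truncated curves.

By (P2), the true and truncated costs agree near the returned point. By convexity, the answer is valid.

Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ over the shares. Condition on the shares of levels up to $J$. Given the run, the unread shares of level $J+1$ remain independent and uniform. Each enters $x_1^*$ with coefficient at least $\rho^J/T$. If one is unread, (9) has conditional probability at most $1/6$. Hence

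$$\Pr(\text{all shares of level }J+1\text{ are read})\ge\tfrac12 . \tag{10}$$

### 5) Few labels can be remembered

A call *touches* a tree if its step involves a variable of that tree. A *start* is a memory content together with a call count. There are at most $2^{3sL}$ starts.

Fix a tree and run the algorithm from a fixed start. A label of this tree becomes *known* once it is hit or all its shares have been read. Only events since the start count. A hit is *lucky* if it involves a label of this tree that was not yet known. We claim that, for every $l\ge1$,

$$\Pr(\text{at least $l$ lucky hits in the first $2^w$ touching calls})\le2^{-wl}. \tag{11}$$

Condition on all shares except this tree's shares of levels up to $J$. The touching calls in (11) contain at most $L2^w$ tests. Select $l$ positions among them. Simulate the run, declaring a test that involves an unknown label to be a hit exactly when its position is selected. Expose a share when it is read or its label is hit.

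The simulation depends only on exposed shares, so the others stay independent and uniform. At a test involving an unknown label, $\sigma_j$ is determined by exposed shares. In contrast, $a_j$ contains an unexposed share with a coefficient of size at least $1/(2T_0)$. There are at most two curves, so a declared hit is genuine with conditional probability at most $48\rho T_0$.

If the true run has $l$ lucky hits, it agrees up to the $l$-th one with the simulation that selects their positions. A union bound gives probability at most

$$(48\rho T_0L2^w)^l\le2^{-wl},$$

since $48\le2^w$ and $T_0L\le2^w$. This proves (11).

Put $m=\lceil3sL/w\rceil+1$. Since $R\ge L/(200dw)$, we have $bR\ge4m$. Call a tree *good* if, within $2^w$ touching calls, every start gives fewer than $m$ lucky hits and the true initial start gives none.

By (11), a tree fails to be good with probability at most $2\cdot2^{-w}\le1/32$. By Markov's inequality and (10), there is an instance on which all shares of level $J+1$ are read and at least half the trees are good. Fix this instance.

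### 6) Counting calls

Consider a good tree that is touched at most $2^w$ times. Its bounds on lucky hits then apply to every interval of the run.

A *sweep* of a node $u$ of height $h$ is an interval of calls in which the level-$((h-1)R+1)$ share of every leaf of $u$ is read. We show by induction on $h\le d$ that a sweep contains at least

$$c_h=2(bR/4)^{h-1} \tag{12}$$

calls that read shares of leaves of $u$. For $h=1$, the two leaves need two calls.

Let $h\ge2$. A call that reads a share has hit all lower-level labels containing that leaf. A sweep of $u$ therefore hits all $bR$ labels of its children. Measure luck from the beginning of the sweep. Each lucky hit involves at most two labels. So at least $bR-2m\ge bR/2$ of these labels have a first hit that is not lucky.

For a child $v$, let $\tau_1\le\dots\le\tau_R$ be the calls that first hit its successive labels. Let $\tau_0$ be the first call of the sweep. If the first hit of label $l$ is not lucky, all its shares were read by call $\tau_l$. None was read before $\tau_{l-1}$, because for $l\ge2$ reading one hits label $l-1$. Thus $[\tau_{l-1},\tau_l]$ is a sweep of $v$.

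Each such interval contains at least two calls, so a call lies in at most two of them. Calls that read shares of different children are distinct. The sweep of $u$ therefore contains at least $\frac12\cdot\frac{bR}{2}\,c_{h-1}=c_h$ calls of the required kind, which proves (12).

Now apply the same interval argument to the whole run and the tree's own root. Its $R$ labels are all hit, because the shares of level $J+1$ are read. None of these hits is lucky. The tree is therefore touched at least

$$\tfrac R2\,c_d=R(bR/4)^{d-1}$$

times. This number is at most $2^w$, so the bound also holds for good trees touched more often.

Each call touches at most two trees, and $N\ge T/(8T_0)$. Hence

$$Q\ge\frac N4\,R\Big(\frac{bR}{4}\Big)^{d-1}\ge\frac T{32}\Big(\frac R4\Big)^d .$$

This is (5). Since $R=\Omega\big(L/(d^2\log(sL))\big)$, the bound (4) follows. ∎
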